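# The Limits of the Adjusted Ersatz Discrepancy: A Short Proof for Every Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted ersatz measures the influence of a model input by the share of empty cells in a gridded rank plot, after isolated empty cells have been filled. Lo Piano et al. (2026) found its limit, and that of the statistic without fill, under a regularity condition on the copula. We give a short, self-contained proof of their theorem. Given the outputs, the probability that a set of cells is empty is an explicit product, and one inequality between products reduces both limits to averages of independent bounded variables. The only probabilistic estimate imported is the bounded-differences inequality. The argument holds for every copula, gives almost sure convergence also with ties, and shows that deviations from the limits themselves have exponentially small probability.

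## 1. Introduction

Global sensitivity analysis asks which inputs of a model drive the uncertainty of its output. When only a fixed sample of $N$ runs is available, an answer can be read from scatterplots. Puy et al. (2024) proposed to lay an $s\times s$ grid on the plot of the output against an input, with $s\approx\sqrt N$, and to count the occupied cells.

Lo Piano et al. (2026) replaced the output by its ranks and filled the empty cells that have enough occupied neighbours. Their Theorem 1 gives the limit of the share of empty cells, with and without the fill, and exponential concentration around conditional means. It assumes a regularity condition on the copula. Ties are treated in a separate lemma, and when they are broken by order of appearance the convergence is stated only in probability.

Related limits are known for other statistics. Penrose and Yukich (2003) obtained laws of large numbers for local functionals of independent points with a density, by coupling the sample with a Poisson process. Yang et al. (2025, Theorems 1 and 7) studied the area left uncovered by small squares centred at the joint ranks. They showed, for every bivariate distribution, that it converges in probability to the functional $\Phi_1$ below, and they identify the dependence between the ranks as the main obstacle. Neither result contains the theorem considered here.

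This paper proves that theorem in three steps.

i) We write both statistics as linear combinations of counts of empty patterns, so that the fill needs no analysis of its own.

ii) We compare the product that gives the probability of an empty pattern with the same product for a constant density.

iii) We sum the errors over the cells. The sum does not depend on the order of the sample, so the ranks drop out and an average of independent variables remains.

The ingredients have classical sources. The conditional independence behind the product is that of induced order statistics (Bhattacharya, 1974). The description of a random configuration by its probabilities of emptiness goes back to Rényi (1967) and Kallenberg (1973). Approximating a density by a step function, while enclosing the singular part in a set of small area, is the device of Beardwood et al. (1959) and Steele (1981). The separation into a conditional mean and a fluctuation is already present in the statement of Lo Piano et al. (2026).

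Section 2 sets out the definitions and tools, Section 3 states the results and Section 4 discusses them. Complete proofs are in Appendix A.

## 2. Methods

### 2.1. Notation and the two statistics

Fix one input $X$, uniform on $[0,1]$, and let $Y$ be the real-valued output. Under simple random sampling the pairs $(x_j,y_j)$, $j=1,\dots,N$, are independent copies of $(X,Y)$. Write $\mathbf y=(y_1,\dots,y_N)$ and let $R_j$ be the rank of $y_j$. Ties are broken by order of appearance or by an independent random order.

Let $I_1=[0,1/s]$ and $I_a=((a-1)/s,a/s]$ for $a=2,\dots,s$. Point $j$ lies in row $a$ if $x_j\in I_a$, and in column $b$ if $(R_j-1)/N\in I_b$. Column $b$ thus consists of $m_b$ consecutive ranks, with $|m_b-N/s|\le1$. A cell $z=(a,b)$ is *interior* if $1<a,b<s$, and its *block* is then $z+W$, where $W=\{-1,0,1\}^2$.

The statistic $\hat S^\circ$ is the share of the $s^2$ cells that are empty. An empty cell is filled if at least a fraction $\theta_f$ of its neighbours in the grid, diagonal ones included, contain a sample point. The adjusted ersatz $\hat S^{\mathrm{adj}}$ is the share of cells that are empty and not filled.

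All limits are taken as $N\to\infty$, with $s=s(N)$ and $N/s^2\to\lambda\in(0,\infty)$. A sequence of events holds *with overwhelming probability* if, for some $\gamma>0$, it fails with probability at most $e^{-\gamma N}$ for all large $N$. This property is preserved by finite intersections.

### 2.2. The copula and the limit functionals

Let $F$ be the distribution function of $Y$ and $F^{-1}$ its quantile function. Let $K(v,\cdot)$ be the conditional law of $X$ given $Y=F^{-1}(v)$. The copula of $(X,Y)$, viewed as a measure on the unit square, is
$$
C(I\times J)=\int_J K(v,I)\,\mathrm dv \qquad (I,J\subset[0,1]\text{ Borel}). \tag{1}
$$
Indeed, $C$ has uniform margins, and $C([0,u]\times[0,F(y)])=\Pr[X\le u,\,Y\le y]$ because $v\le F(y)$ is equivalent to $F^{-1}(v)\le y$. For continuous $F$ this is the only copula. If $Y$ has atoms, it is the multilinear copula, which corresponds to breaking ties at random (see Genest et al., 2014).

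Let $\Pi$ be Lebesgue measure on the square and write $C=c\,\Pi+\sigma$, with $\sigma$ singular. Nothing is assumed about $c$ or $\sigma$. For $\mu\ge0$ define
$$
\Phi_\mu(C)=\int e^{-\mu c}\,\mathrm d\Pi,\qquad \Psi_\lambda(C)=\int h_\lambda(c)\,\mathrm d\Pi,
$$
where
$$
h_\lambda(t)=e^{-\lambda t}\Pr\big[\mathrm{Bin}(8,1-e^{-\lambda t})<8\theta_f\big].
$$

To bound a probability at a given $N$, we may generate the sample as follows. Draw independent uniform variables $V_1,\dots,V_N$, set $y_j=F^{-1}(V_j)$, and draw the $x_j$ independently from the laws $K(V_j,\cdot)$. We write $V_{(1)}\le\dots\le V_{(N)}$ for the ordered values.

### 2.3. Standard tools

The bounded-differences inequality (McDiarmid, 1989) states that if $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $\Delta$, then
$$
\Pr\big[|Z-\mathbb EZ|\ge\varepsilon\big]\le2\exp\{-2\varepsilon^2/(N\Delta^2)\}. \tag{2}
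$$
In particular, an average of $N$ independent variables with values in a fixed bounded interval is within any fixed $\varepsilon>0$ of its mean with overwhelming probability (Hoeffding, 1963). The laws of these variables may depend on $N$.

A *rectangle* is a product of two intervals. For any finite Borel measure on the square, every Borel set differs from some finite union of rectangles by a set of arbitrarily small measure (Halmos, 1950, §13, Theorem D). Consequently, step functions on rectangles are dense in $L^1(\Pi)$.

## 3. Results

### 3.1. Empty patterns

A *pattern* is a subset $A$ of $W$. For an interior cell $z$, let $\pi_z$ be the conditional probability, given $\mathbf y$, that all the cells of $z+A$ are empty. Put
$$
M_A=\frac1{s^2}\sum_{z\text{ interior}}\pi_z .
$$
For a rank $r$, let $A_{z,r}$ be the set of rows in which $z+A$ meets the column of $r$. It has at most three elements.

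**Proposition 1 (product formula).** *Given $\mathbf y$, the inputs of the points of ranks $r=1,\dots,N$ are independent, with laws $K(V_{(r)},\cdot)$. Hence*
$$
\pi_z=\prod_{r=1}^N\Big(1-\sum_{a\in A_{z,r}}K(V_{(r)},I_a)\Big). \tag{3}
$$

**Proposition 2 (empty patterns).** *For every pattern $A$ and every $\varepsilon>0$, with overwhelming probability*
$$
\big|M_A-\Phi_{|A|\lambda}(C)\big|\le\varepsilon .
$$

The limit depends on the number $|A|$ of cells in the pattern, but not on its shape.

### 3.2. The limits of the two statistics

**Theorem 1 (limits).** *Let $(\hat S,L,d)$ be either $(\hat S^\circ,\Phi_\lambda(C),1)$ or $(\hat S^{\mathrm{adj}},\Psi_\lambda(C),9)$. The following hold for every copula, with or without ties, and for every $\varepsilon>0$.*

*(a) For all $N$ and $s$,*
$$
\Pr\Big[\big|\hat S-\mathbb E[\hat S\mid\mathbf y]\big|\ge\varepsilon\;\Big|\;\mathbf y\Big]\le2\exp\Big\{-\frac{2\varepsilon^2s^4}{d^2N}\Big\}.
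$$

*(b) With overwhelming probability, $|\hat S-L|\le\varepsilon$. In particular, almost surely,*
$$
\hat S^\circ\to\Phi_\lambda(C),\qquad \hat S^{\mathrm{adj}}\to\Psi_\lambda(C).
$$

*(c) For any $\sigma$-fields $\mathcal G_N$, with overwhelming probability $\big|\hat S-\mathbb E[\hat S\mid\mathcal G_N]\big|\le\varepsilon$.*

Since $s^4/N\sim N/\lambda^2$, the bound in (a) is exponential in $N$. The theorem therefore contains Theorem 1 of Lo Piano et al. (2026).

The two limits come from one computation because $h_\lambda(t)$ is a polynomial in $e^{-\lambda t}$. For the default $\theta_f=1/2$, expanding the binomial probability gives
$$
\Psi_\lambda=56\,\Phi_{6\lambda}-140\,\Phi_{7\lambda}+120\,\Phi_{8\lambda}-35\,\Phi_{9\lambda}.
$$

## 4. Discussion and conclusions

The form of $h_\lambda$ suggests a local proof, in which one locates the order statistics, uses the regularity of $c$ near them, and shows that the nine counts of a block become independent Poisson variables. The present proof needs none of these steps. Cells are grouped by the values $V_{(r)}$ that their columns actually contain, so $V_{(r)}$ is never compared with $r/N$. Errors are bounded only after summation, so $c$ need only be integrable. Only probabilities of emptiness are computed, so the Poisson approximation reduces to $(1-x/s)^s\to e^{-x}$. Ties need no separate case, because Equation (3) does not depend on how they are broken.

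The proof and the regularity condition of Lo Piano et al. (2026) are in their supplementary material, which we were unable to consult. We therefore compare with what their article states, and cannot offer a line-by-line comparison of the proofs. This does not affect the coverage of their theorem: Theorem 1 assumes no regularity, and part (c) applies to any choice of conditional mean.

The bound in (a) is uniform over copulas, whereas the exponents in (b) and (c) depend on the copula through the approximation in Lemma A.1. As in the original theorem, only simple random sampling is covered.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Condition on $V_1,\dots,V_N$ and on the order used to break ties. The ranks are then fixed, and the inputs are independent, each with the conditional law of $X$ given its own output. Since $F^{-1}$ is non-decreasing, the point of rank $r$ has output $F^{-1}(V_{(r)})$, however ties are broken. Its input therefore has law $K(V_{(r)},\cdot)$.

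This product law is a function of $\mathbf y$ alone, so it is also the conditional law given $\mathbf y$. Finally, $z+A$ is empty exactly when, for every $r$, the point of rank $r$ avoids the rows in $A_{z,r}$. This gives (3). ∎

### A.2. Proof of Proposition 2

Write $|\nu|$ for the total variation of a signed measure $\nu$. For $t\ge0$ and a rectangle $Q$,
$$
|C-t\Pi|(Q)=\int_Q|c-t|\,\mathrm d\Pi+\sigma(Q). \tag{4}
$$

**Lemma A.1 (rectangles).** *For every $\eta>0$ there are finitely many disjoint rectangles $Q$ and numbers $t_Q\ge0$ such that*
$$
1-\sum_Q\Pi(Q)\le\eta,\qquad \sum_Q|C-t_Q\Pi|(Q)\le\eta .
$$

*Proof.* The measure $\sigma$ is carried by a set of zero area. Approximating this set with respect to $\Pi+\sigma$ gives a finite union of rectangles $B$ with $\Pi(B)+\sigma(B^c)\le\eta/2$. Choose a step function $g\ge0$ with $\int|c-g|\,\mathrm d\Pi\le\eta/2$. Cut $B^c$ into rectangles $Q$ on which $g$ has a constant value $t_Q$, and apply (4). ∎

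Put $\mu=|A|\lambda$. Fix $\eta>0$ and the rectangles of the lemma, and let
$$
T=\sum_Q\Pi(Q)\,e^{-\mu t_Q}.
$$
On $[0,\infty)$ the function $t\mapsto e^{-\mu t}$ is $\mu$-Lipschitz and has values in $[0,1]$. By (4) and the lemma,
$$
|\Phi_\mu(C)-T|\le(1+\mu)\eta. \tag{5}
$$
We now show that $M_A$ is also close to $T$. All the $o(\cdot)$ and $O(\cdot)$ terms below are uniform in the sample and in the cell.

**One cell.** Fix $t\ge0$, let $s\ge3t$, and let $z$ be an interior cell in column $b$. If every $K(V_{(r)},I_a)$ in (3) is replaced by $t/s$, the product becomes
$$
\prod_{l=-1}^{1}\Big(1-\frac{k_l\,t}{s}\Big)^{m_{b+l}}=e^{-\mu t}+o(1),
$$
where $k_l$ is the number of elements of $A$ with second coordinate $l$. Here we used $m_{b+l}/s\to\lambda$ and $\sum_lk_l=|A|$. For numbers in $[0,1]$, changing one factor at a time gives $|\prod p_r-\prod q_r|\le\sum|p_r-q_r|$. Therefore
$$
|\pi_z-e^{-\mu t}|\le\sum_{r=1}^N\sum_{a\in A_{z,r}}\Big|K(V_{(r)},I_a)-\frac ts\Big|+o(1). \tag{6}
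$$

**Summing over the cells.** Assign an interior cell to $Q=I\times J$ if the three rows of its block satisfy $I_a\subset I$ and all the ranks in the three columns of its block satisfy $V_{(r)}\in J$. For large $N$ every column contains a rank, so a cell is assigned to at most one of the disjoint rectangles.

Let $w_Q$ be the share of the $s^2$ cells assigned to $Q$, and let $N_J=\#\{j:V_j\in J\}$. The ranks with $V_{(r)}\in J$ are consecutive, so they contain $sN_J/N+O(1)$ consecutive whole columns. The interval $I$, of length $|I|$, contains $s|I|+O(1)$ consecutive whole rows. Hence
$$
w_Q=|I|\,\frac{N_J}{N}+O(1/s). \tag{7}
$$
Define
$$
D_Q(v)=\mathbf 1[v\in J]\sum_{a:\,I_a\subset I}\Big|K(v,I_a)-\frac{t_Q}s\Big|,
$$
so that $0\le D_Q\le1+t_Q$.

Apply (6) with $t=t_Q$ to the cells assigned to $Q$, and use $0\le\pi_z\le1$ for the unassigned ones. A rank $r$ and a row $a$ determine one cell, and this cell lies in $z+A$ for at most $|A|$ values of $z$. Each term of $D_Q(V_{(r)})$ is thus counted at most $|A|$ times. Since $\sum_rD_Q(V_{(r)})=\sum_jD_Q(V_j)$, we obtain
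$$
\Big|M_A-\sum_Qw_Qe^{-\mu t_Q}\Big|\le1-\sum_Qw_Q+\frac{|A|N}{s^2}\sum_Q\frac1N\sum_{j=1}^ND_Q(V_j)+o(1). \tag{8}
$$

**Averaging.** The quantities $N_J/N$ and $N^{-1}\sum_jD_Q(V_j)$ are averages of independent variables, bounded uniformly in $N$. The first has mean $|J|$. To bound the mean of the second, put $\nu=C-t_Q\Pi$ and $J_a=\{v\in J:K(v,I_a)\ge t_Q/s\}$. By (1),
$$
\mathbb E\,D_Q(V_1)=\sum_{a:\,I_a\subset I}\big[\nu(I_a\times J_a)-\nu(I_a\times(J\setminus J_a))\big]\le|C-t_Q\Pi|(Q).
$$
The number of rectangles is fixed and $|A|N/s^2\to\mu$. By (2) and (7), with overwhelming probability we may replace in (8) each $w_Q$ by $\Pi(Q)$, each average by its mean and $|A|N/s^2$ by $\mu$, and drop the $o(1)$, at a total cost of at most $\eta$. Lemma A.1 then gives
$$
|M_A-T|\le(2+\mu)\eta .
$$
Together with (5), this yields $|M_A-\Phi_\mu(C)|\le(3+2\mu)\eta$ with overwhelming probability. Take $\eta=\varepsilon/(3+2\mu)$. ∎

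### A.3. Proof of Theorem 1

(a) Each rank has a fixed column, so $\hat S$ is a function of the $N$ inputs listed in order of rank. Given $\mathbf y$, these are independent by Proposition 1. Remove one point from the grid, leaving the others in their cells. Putting it back in any row lowers $s^2\hat S$ by an amount between $0$ and $d$: it can only occupy its own cell and, with the fill, cause some of the eight neighbours to be filled. Changing one input therefore changes $\hat S$ by at most $d/s^2$, and (2) applies conditionally on $\mathbf y$.

(b) For an interior cell $z$ and $w\in W$, let $\xi_w$ be the indicator that $z+w$ is empty. The indicator that $z$ is counted in $\hat S$ is a function of $(\xi_w)\in\{0,1\}^W$ that does not depend on $z$ or $N$. Like every function of binary variables, it is a multilinear polynomial,
$$
\sum_{A\subset W}\beta_A\prod_{w\in A}\xi_w .
$$
There are fewer than $4s$ non-interior cells, so
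$$
\mathbb E[\hat S\mid\mathbf y]=\sum_A\beta_AM_A+O(1/s). \tag{9}
$$
If the $\xi_w$ are replaced by independent Bernoulli variables with mean $e^{-\lambda t}$, the same polynomial has expectation $\sum_A\beta_Ae^{-|A|\lambda t}$. By the definition of the statistics, this expectation is $e^{-\lambda t}$ without the fill and $h_\lambda(t)$ with it. Setting $t=c(u,v)$ and integrating gives
$$
\sum_A\beta_A\,\Phi_{|A|\lambda}(C)=L .
$$
By (9) and Proposition 2, $|\mathbb E[\hat S\mid\mathbf y]-L|\le\varepsilon/2$ with overwhelming probability. By (a), the same holds for $|\hat S-\mathbb E[\hat S\mid\mathbf y]|$. This proves the first assertion. The failure probabilities are summable in $N$ and depend only on the law of each sample, so the Borel–Cantelli lemma gives almost sure convergence.

(c) Let $E=\{|\hat S-L|>\varepsilon/3\}$. Since $\hat S$ and $L$ lie in $[0,1]$,
$$
\big|\mathbb E[\hat S\mid\mathcal G_N]-L\big|\le\varepsilon/3+\Pr[E\mid\mathcal G_N].
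$$
Markov's inequality applied to the last term gives
$$
\Pr\Big[\big|\hat S-\mathbb E[\hat S\mid\mathcal G_N]\big|>\varepsilon\Big]\le(1+3/\varepsilon)\Pr[E],
$$
which is exponentially small by (b). ∎
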